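# A short proof of symmetric duality for lexicographic goal programming

Claude

*Autonomous unpublished manuscript*

A well-posed lexicographic goal programming (GP) problem has a finite optimal solution exactly when its multidimensional dual has one, and the two optimal values then agree. This paper proves that theorem of Ogryczak by a single elementary induction, with infinite weights and bounds allowed. The optimality conditions follow, and so does the formula for marginal values with respect to bounds when the weights are finite. One of the published saddle-point conditions lacks a necessary feasibility assumption. We restore it and determine what the condition means without it.

## 1. Introduction

This paper concerns the symmetric duality for lexicographic linear GP that Ogryczak [8] built on the multidimensional dual of Ignizio [4]. The main result of that theory is the duality theorem with its list of optimality conditions [8, Theorems 3.1 and 3.2]. It is stated in [8] without proof. A longer account is [9], whose text was not available to us.

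The theorem can be derived from duality for lexicographic linear programs, due to Isermann [5] and, for general ordered vector spaces, to Bartl [1]. The shortest route known to us starts from Bartl's proof [2] of a vector-valued Farkas lemma (see also [3]). It has four stages:

— the Farkas lemma is proved by induction,

— a primal optimum is turned into a dual one through its active constraints,

— a separate argument, with another theorem of the alternative, gives the converse,

— both GP problems are translated into linear programs and back.

Our aim is to replace these stages by one lemma about the GP problems as they stand (Lemma 3.1). It chooses the columns of a dual solution one at a time, each between finitely many lower and upper bounds. Both directions of the theorem, the equality of the values and their attainment all come from this lemma. No theorem of the alternative, separation theorem, basis or compactness argument is used, and the priority levels are never treated separately. No outside result is needed.

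The technique has classical sources. The induction is a form of Fourier–Motzkin elimination, applied to scalar solvability and duality by Kuhn [6] and Martin [7], and to matrix games by Voorneveld [10]. Its step is arranged like the one-dimensional extension step in the Hahn–Banach theorem. What we add is the direct application to the multidimensional dual, with a whole column treated as one unknown. The weights are then just two more bounds on that unknown, and the points generated by the elimination supply the primal optimum.

The notation is as follows. The lexicographic order on $R^K$ is written $\preccurlyeq$ and is applied to matrices column by column. It is a total order, preserved by addition and by multiplication by positive numbers. We put
$$(\alpha)_+=\max\{\alpha,0\}\quad(\alpha\in R),\qquad (v)_L=\operatorname{lexmax}\{v,0\}\quad(v\in R^K).$$
The first operator acts on vectors entry by entry, the second on matrices column by column. We adjoin to $R^K$ a greatest element $\infty$ and a least element $-\infty$. The product of $\pm\infty$ with zero is zero, and its product with a positive number or a vector $v\succ0$ is $\pm\infty$. Thus, in either problem, an infinite coefficient forbids the corresponding deviation.

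## 2. The primal

The data are:

$C$ — a real $m\times n$ matrix with rows $c^i$ and columns $C_j$,

$U,W$ — weight matrices with columns $U_i,W_i\in R^K\cup\{\infty\}$, $i=1,\dots,m$,

$b^-,b^+$ — bound vectors with $b_j^-\in R\cup\{-\infty\}$ and $b_j^+\in R\cup\{\infty\}$, $j=1,\dots,n$.

As in [8], the data are assumed throughout to be *well-posed*:
$$U+W\succcurlyeq0,\qquad b^-\le b^+ .$$
The primal problem, in the unknown $x\in R^n$, is
$$\text{GPP:}\quad \operatorname{lexmin}\{a(x): b^-\le x\le b^+\},\qquad a(x)=U(-Cx)_++W(Cx)_+ .$$
A feasible solution is called *finite* if its value lies in $R^K$. For both GPP and its dual, *optimal* will always mean finite and optimal.

Write $a=a_1+\dots+a_m$, where $a_i(x)=U_i(-c^ix)_++W_i(c^ix)_+$. A function $f$ with values in $R^K\cup\{\infty\}$ is *sublinear* if $f(p+q)\preccurlyeq f(p)+f(q)$ and $f(\alpha p)=\alpha f(p)$ for $\alpha\ge0$.

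**PROPOSITION 2.1.** *Each $a_i$, and hence $a$, is sublinear.*

*Proof.* Homogeneity is clear. If $c^ix$ and $c^ix'$ have opposite signs, then
$$a_i(x)+a_i(x')=a_i(x+x')+\min\{|c^ix|,|c^ix'|\}\,(U_i+W_i).$$
Otherwise $a_i(x)+a_i(x')=a_i(x+x')$. ∎

To treat feasible points and unbounded directions together, we use the convex cone
$$P=\{(x,t)\in R^{n+1}:\ t\ge0,\ \ x_j\ge tb_j^-\text{ for finite }b_j^-,\ \ x_j\le tb_j^+\text{ for finite }b_j^+\}.$$
For $t>0$, the point $(x,t)$ lies in $P$ exactly when $x/t$ is feasible.

**PROPOSITION 2.2.** *If $x^0$ is optimal, then $t\,a(x^0)\preccurlyeq a(x)$ for all $(x,t)\in P$.*

*Proof.* The point $(x^0+x)/(1+t)$ is feasible, so $(1+t)a(x^0)\preccurlyeq a(x^0+x)\preccurlyeq a(x^0)+a(x)$. ∎

## 3. The multidimensional GP dual

The dual unknown is a real $K\times m$ matrix $Y$ with columns $Y_i$. The dual problem is
$$\text{GPD:}\quad \operatorname{lexmax}\{a^*(Y): -W\preccurlyeq Y\preccurlyeq U\},\qquad a^*(Y)=(-YC)_L\,b^--(YC)_L\,b^+ .$$
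Note that $a$ never equals $-\infty$ and $a^*$ never equals $\infty$. Since $\alpha=(\alpha)_+-(-\alpha)_+$ and $v=(v)_L-(-v)_L$, all $x$ and $Y$ satisfy
$$a(x)+YCx=(U-Y)(-Cx)_++(Y+W)(Cx)_+, \tag{3.1}$$
$$-YCx-a^*(Y)=(-YC)_L(x-b^-)+(YC)_L(b^+-x). \tag{3.2}$$

**PROPOSITION 3.1 (weak duality).**

(a) *If $Y$ is feasible, then $-YCx\preccurlyeq a(x)$ for every $x$.*

(b) *If $x$ is feasible, then $a^*(Y)\preccurlyeq-YCx$ for every $Y$.*

(c) *If GPD has a finite feasible solution, then $a(x)\succcurlyeq0$ whenever $(x,0)\in P$.*

*Proof.* In (a) and (b), every term on the right of (3.1) or (3.2), respectively, is $\succcurlyeq0$. For (c), let $Y$ be finite and feasible. If $YC_j\succ0$, then $b_j^+$ is finite, so $x_j\le0$. If $YC_j\prec0$, then $b_j^-$ is finite, so $x_j\ge0$. Hence $0\preccurlyeq-YCx\preccurlyeq a(x)$. ∎

The following lemma carries the whole proof.

**LEMMA 3.1.** *There is a finite set $T\subset P$ with the following property. If $z\in R^K$ and*
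$$tz\preccurlyeq a(x)\quad\text{for all }(x,t)\in T, \tag{3.3}$$
*then $z\preccurlyeq a^*(Y)$ for some feasible $Y$.*

*Proof.* Let $T_0$ consist of the points of $P$ each of whose coordinates is $0$, $\pm1$ or one of the finite bounds. For $p=(x,t)$ write $c^ip=c^ix$. For $i=1,\dots,m$ put
$$A_i=\Big\{\frac{p}{|c^ip|}:p\in T_{i-1},\ c^ip>0\Big\},\qquad B_i=\Big\{\frac{q}{|c^iq|}:q\in T_{i-1},\ c^iq<0\Big\},$$
$$T_i=T_{i-1}\cup\{p+q:p\in A_i,\ q\in B_i\}.$$
Then $T=T_m$ is a finite subset of $P$.

Given $z$, we choose feasible columns $Y_m,\dots,Y_1$ in turn so that, for $i=m,\dots,0$,
$$-tz+\sum_{k\le i}a_k(x)-\sum_{k>i}Y_k\,c^kx\ \succcurlyeq\ 0\quad\text{for all }(x,t)\in T_i. \tag{3.4}$$
For $i=m$ this is (3.3). Suppose it holds for some $i\ge1$, and write its left side as $f+a_i$, where $f$ is the sum of the other terms. The function $f$ is sublinear. We need a feasible column $Y_i$ with $f(p)-Y_i\,c^ip\succcurlyeq0$ on $T_{i-1}$. Where $c^ip=0$ this already holds. By homogeneity, the remaining requirements are
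$$-W_i\preccurlyeq Y_i\preccurlyeq U_i,\qquad -f(q)\preccurlyeq Y_i\quad(q\in B_i),\qquad Y_i\preccurlyeq f(p)\quad(p\in A_i).$$
No lower bound here exceeds an upper bound, because
$$U_i+W_i\succcurlyeq0,\qquad f(p)+W_i\succcurlyeq0,\qquad f(q)+U_i\succcurlyeq0,\qquad f(p)+f(q)\succcurlyeq f(p+q)\succcurlyeq0 .$$
The first inequality is well-posedness. The others come from (3.4) and homogeneity at $p$, $q$ and $p+q$, where $c^i$ equals $1$, $-1$ and $0$. There are finitely many bounds, no lower bound is $\infty$, and no upper bound is $-\infty$. So we may take for $Y_i$ the greatest finite lower bound, or failing that the least finite upper bound, or failing that $0$.

At $i=0$ we have a feasible $Y$ with $tz\preccurlyeq-YCx$ on $T_0$. Let $e_j$ be the $j$-th unit vector. If $b_j^+=\infty$, then $(e_j,0)\in T_0$, so $YC_j\preccurlyeq0$. If $b_j^-=-\infty$, then $(-e_j,0)\in T_0$, so $YC_j\succcurlyeq0$. We therefore get a point $(x,1)\in T_0$ by setting $x_j=b_j^+$ when $YC_j\succ0$ and $x_j=b_j^-$ when $YC_j\prec0$, and otherwise taking a finite bound of $x_j$, or $0$ if it has none. At this point $z\preccurlyeq-YCx=a^*(Y)$. ∎

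**THEOREM 3.1.** *For well-posed data the following are equivalent:*

(i) *GPP has a finite optimal solution;*

(ii) *GPD has a finite optimal solution;*

(iii) *both problems have finite feasible solutions.*

*When they hold, the two optimal values are equal.*

*Proof.* If $x^0$ is optimal, then $z=a(x^0)$ satisfies (3.3) by Proposition 2.2. The lemma gives a finite feasible $Y$. Thus (i) implies (iii).

Now assume (ii) or (iii). Then the feasible values of $a^*$ have an upper bound in $R^K$, in case (iii) by weak duality. Put
$$\mu=\operatorname{lexmin}\{a(x/t):(x,t)\in T,\ t>0\},$$
the least element of a finite nonempty set. Every $z\in R^K$ with $z\preccurlyeq\mu$ satisfies (3.3), the points with $t=0$ being covered by Proposition 3.1(c). If $\mu$ were $\infty$, the lemma would make $a^*$ unbounded above. So $\mu\in R^K$, and $z=\mu$ gives feasible $x^0$ and $Y^0$ with
$$a(x^0)=\mu\preccurlyeq a^*(Y^0).$$
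By weak duality equality holds and both solutions are optimal. ∎

This proves [8, Theorem 3.1]. Finite data satisfy (iii), so we also obtain [8, Corollary 3.2].

**COROLLARY 3.1.** *With finite weights and bounds, both problems have optimal solutions, of equal value.*

We turn to the optimality conditions. The Lagrange function of [8] is
$$L(x,Y)=(U-Y)(-Cx)_++(Y+W)(Cx)_+-(-YC)_L(x-b^-)-(YC)_L(b^+-x)-YCx .$$
By (3.1) and (3.2) it reduces to
$$L(x,Y)=a(x)+a^*(Y)+YCx. \tag{3.5}$$
It is defined unless $a(x)=\infty$ and $a^*(Y)=-\infty$ at the same time. A pair $(x^0,Y^0)$ is a *saddle point* of $L$ if, for all $x\in R^n$ and all real $K\times m$ matrices $Y$, the following values are defined and satisfy
$$L(x^0,Y)\preccurlyeq L(x^0,Y^0)\preccurlyeq L(x,Y^0).$$

**THEOREM 3.2.** *For feasible $x^0$ and $Y^0$ the following are equivalent:*

1° *$x^0$ and $Y^0$ are optimal;*

2° *$a(x^0)=a^*(Y^0)=-Y^0Cx^0$;*

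3° *the four vectors*
$$(Y^0+W)(Cx^0)_+,\quad (U-Y^0)(-Cx^0)_+,\quad (-Y^0C)_L(x^0-b^-),\quad (Y^0C)_L(b^+-x^0)$$
*are zero;*

4° *$(x^0,Y^0)$ is a saddle point of $L$;*

5° *$-YCx^0\preccurlyeq-Y^0Cx^0\preccurlyeq-Y^0Cx$ for all feasible $x$ and $Y$.*

*Proof.* 1° ⇔ 2° follows from Theorem 3.1 and weak duality.

2° ⇔ 3° follows from (3.1) and (3.2), since all terms on their right sides are $\succcurlyeq0$.

2° ⇒ 4°, 5°. Let $v$ be the common value in 2°. Then $L(x^0,Y^0)=v$, and weak duality gives
$$L(x^0,Y)=v+[a^*(Y)+YCx^0]\preccurlyeq v\preccurlyeq v+[a(x)+Y^0Cx]=L(x,Y^0).$$
For feasible $x$ and $Y$ it also gives $-YCx^0\preccurlyeq a(x^0)=v=a^*(Y^0)\preccurlyeq-Y^0Cx$.

4° ⇒ 2°. Every saddle point satisfies
$$a(x^0)=L(x^0,0)\preccurlyeq L(0,Y^0)=a^*(Y^0), \tag{3.6}$$
while $a^*(Y^0)\preccurlyeq-Y^0Cx^0\preccurlyeq a(x^0)$ by weak duality.

5° ⇒ 3°. If the $i$-th term of the first or second vector in 3° is nonzero, then $Y_i^0$ can be lowered or raised, respectively, within its bounds so that $-YCx^0$ strictly increases. If the $j$-th term of the third or fourth is nonzero, then $x_j^0$ can be lowered or raised, respectively, within its bounds so that $-Y^0Cx$ strictly decreases. Each case contradicts 5°. ∎

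This is [8, Theorem 3.2] with one correction. There, feasibility is part of every condition except 4°, and it cannot be omitted from 4°. Take $K=m=1$, $C=(1,-1)$, $U=W=1$ and $0\le x_1,x_2\le1$. Then
$$L(x,Y)=|x_1-x_2|-|Y|+Y(x_1-x_2),$$
and $x^0=(2,2)^T$, $Y^0=0$ is a saddle point although $x^0$ is infeasible. The next proposition, which is not used elsewhere, gives the exact meaning of the uncorrected condition.

**PROPOSITION 3.2.** *An arbitrary pair $(x^0,Y^0)$ is a saddle point of $L$ if and only if $Cx^0=C\bar x$ and $Y^0C=\bar YC$ for some optimal $\bar x$ and $\bar Y$.*

*Proof.* By (3.5), $L$ depends on $x$ only through $Cx$ and on $Y$ only through $YC$. In view of Theorem 3.2, it suffices to find, for a given saddle point, feasible $\bar x$ and $\bar Y$ with these products.

By (3.6), $a(x^0)$ and $a^*(Y^0)$ are finite. So $x^0$ minimizes $h(x)=a(x)+Y^0Cx$ over $R^n$, and $h(x^0)\preccurlyeq h(2x^0)=2h(x^0)$ shows that $h\succcurlyeq0$. Thus $0$ is optimal for the primal with weights $U-Y^0$, $W+Y^0$ and all bounds infinite. Theorem 3.1 gives a finite feasible solution $Z$ of its dual. This means that $ZC=0$ and that $\bar Y=Y^0+Z$ is feasible for GPD.

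In the same way $a^*(Y)+YCx^0\preccurlyeq0$ for all $Y$. Thus $0$ is optimal for the dual with bounds $b^--x^0$, $b^+-x^0$ and all weights infinite. Theorem 3.1 gives a finite feasible solution $d$ of its primal. This means that $Cd=0$ and that $\bar x=x^0+d$ is feasible for GPP. ∎

The formula for marginal values [8, Theorem 3.4], which extends the scalar formula of Mills (see [11]), is another application of Theorem 3.1. We use the familiar device of linearizing the problem at an optimal point.

**THEOREM 3.3.** *Suppose that all weights are finite and that GPP has an optimal solution, of value $v$. Let $S^*$ be the set of optimal solutions of GPD. Let $\beta^-,\beta^+\in R^n$ satisfy $\beta_j^-\le\beta_j^+$ whenever $b_j^-=b_j^+$.*

1° *There is an $\alpha_0>0$, independent of $\beta^\pm$, such that the primal with bounds $b^\pm+\beta^\pm$ has an optimal solution if $|\beta_j^\pm|<\alpha_0$ for all $j$ with $b_j^-<b_j^+$.*

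2° *For all sufficiently small $\alpha>0$, the primal with bounds $b^\pm+\alpha\beta^\pm$ has the optimal value*
$$v+\alpha\operatorname*{lexmax}_{Y\in S^*}g(Y),\qquad g(Y)=(-YC)_L\,\beta^--(YC)_L\,\beta^+ .$$
*In particular, this maximum exists and is the marginal vector.*

*Proof.* Choose $\alpha_0>0$ so that $2\alpha_0$ is at most every positive width $b_j^+-b_j^-$. The perturbed problem in 1° is then well-posed. Its feasible points are finite because the weights are, and members of $S^*$ remain finite and feasible for its dual. Theorem 3.1 gives 1°.

For 2°, fix an optimal $x^0$ and form an auxiliary GP problem with the same matrix $C$:

— replace $U_i$ by $-W_i$ if $c^ix^0>0$, and replace $W_i$ by $-U_i$ if $c^ix^0<0$,

— replace each bound $b_j^\pm$ by $\beta_j^\pm$ if $x_j^0=b_j^\pm$, and by $\pm\infty$ otherwise.

This problem is well-posed and has finite weights. Denote its achievement function by $\tilde a$. A matrix is finite and feasible for its dual exactly when it is feasible for GPD and satisfies condition 3° of Theorem 3.2 with $x^0$, that is, when it lies in $S^*$. On $S^*$ the auxiliary dual objective is $g$. Theorem 3.1 therefore gives an auxiliary feasible $d$ and a matrix $\bar Y\in S^*$ with
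$$\tilde a(d)=g(\bar Y)=\operatorname*{lexmax}_{Y\in S^*}g(Y).$$
For small $\alpha>0$ the point $x^0+\alpha d$ satisfies the bounds $b^\pm+\alpha\beta^\pm$, and $c^i(x^0+\alpha d)$ has the sign of $c^ix^0$ whenever the latter is nonzero. Hence
$$a(x^0+\alpha d)=v+\alpha\,\tilde a(d)=a^*(\bar Y)+\alpha\,g(\bar Y).$$
The right side is the value of $\bar Y$ in the perturbed dual. By weak duality it is the optimal value. ∎

## 4. Conclusion

Duality for well-posed lexicographic GP rests on one fact about total orders: finitely many lower and upper bounds can be met simultaneously if they can be met in pairs. Using it once for each goal yields Lemma 3.1, and with it the duality theorem, the optimality conditions and, for finite weights, the marginal values.

The set $T$ depends only on $C$ and the bounds. Whenever the primal is solvable, some $(x,t)\in T$ gives an optimal point $x/t$, whatever the weights and the number of priorities. This set may be very large, and the construction is not proposed as an algorithm.

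## References

[1] Bartl D. Farkas' Lemma, other theorems of the alternative, and linear programming in infinite-dimensional spaces: a purely linear-algebraic approach. *Linear Multilinear Algebra* **55** (2007), 327–353.

[2] Bartl D. A very short algebraic proof of the Farkas Lemma. *Math. Methods Oper. Res.* **75** (2012), 101–104.

[3] Dvorak M., Kolmogorov V. Duality theory in linear optimization and its extensions: formally verified. *Annals of Formalized Mathematics* **2** (2026), arXiv:2409.08119.

[4] Ignizio J. P. A note on the multidimensional dual. *European J. Operational Res.* **17** (1984), 116–122.

[5] Isermann H. Linear lexicographic optimization. *OR Spektrum* **4** (1982), 223–228.

[6] Kuhn H. W. Solvability and consistency for linear equations and inequalities. *Amer. Math. Monthly* **63** (1956), 217–232.

[7] Martin R. K. Large Scale Linear and Integer Optimization: A Unified Approach. Kluwer, Boston, 1999.

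[8] Ogryczak W. A symmetric duality concept for linear goal programming: principal results. *Control and Cybernetics* **15** (1986), No. 3–4.

[9] Ogryczak W. Symmetric duality theory for linear goal programming. *Optimization* **19** (1988), 373–396.

[10] Voorneveld M. Von Neumann's minimax theorem through Fourier–Motzkin elimination. arXiv:2408.11504 (2024).

[11] Williams A. C. Marginal values in linear programming. *SIAM J. Appl. Math.* **11** (1963), 82–94.
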